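# Newton-Debiased Transport Certificates and Minimax Wasserstein Distance Estimation under a Smooth Brenier Map

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $P$ be a probability measure on $[0,1]^d$ and let $Q=(\nabla\varphi)_\#P$, where $\varphi$ is strongly convex and $\nabla\varphi$ lies in a Hölder ball of known order $\alpha>1$. We estimate $W_2^2(P,Q)$ from two independent samples of size $N$, assuming no smoothness of $P$.

If $d\ge16\alpha$, the minimax error over all source laws, including singular and atomic ones, is
$$N^{-2\alpha/d+o(1)}.$$

If $d\ge5$ and $P$ has a density bounded above and below, the minimax error is $N^{-\min\{2\alpha/d,\,1/2\}+o(1)}$ for every $\alpha>1$. In this second model a root-$N$ asymptotically normal estimator exists for $\alpha>d/4$, and the root-$N$ rate is impossible for $\alpha<d/4$. Plug-in theory requires smooth densities, gives the smaller exponent $2\alpha/(d+2\alpha-2)$, and yields asymptotic normality for $\alpha>d/2-1$.

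The estimators add a debiased Newton correction, computed in a space of dimension almost $N$, to the value of a dual certificate.

## 1 Model, scales, and objective

Let $\Omega=[0,1]^d$, $\alpha>1$ and $B\ge4$. Let $\Phi_\alpha$ be the set of functions $\varphi:\mathbb R^d\to\mathbb R$ with
$$\varphi(0)=0,\qquad|\nabla\varphi(0)|\le B,\qquad B^{-1}I\preceq\nabla^2\varphi\preceq BI,\qquad\|\nabla^2\varphi\|_{C^{\alpha-1}(\mathbb R^d)}\le B.$$
For an integer $k$, the notation $C^k$ stands for $C^{k-1,1}$. We consider two models:
$$\mathcal C^{\rm all}_\alpha=\{(P,(\nabla\varphi)_\#P):P\in\mathcal P(\Omega),\ \varphi\in\Phi_\alpha\},$$
and the submodel $\mathcal C^{\rm bd}_\alpha$ in which $P$ has a measurable density with values in $[B^{-1},B]$.

We observe independent samples $X_1,\dots,X_N\sim P$ and $Y_1,\dots,Y_N\sim Q$. Write $T=W_2^2(P,Q)$ and
$$R_N(\mathcal C)=\inf_{\widehat T}\sup_{\mathcal C}\mathbb E|\widehat T-T|,\qquad R_N^{\rm root}(\mathcal C)=\inf_{\widehat W}\sup_{\mathcal C}\mathbb E|\widehat W-W_2(P,Q)|.$$

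For $d\ge5$ and arbitrary pairs, the empirical cost has error $O(N^{-2/d})$. This is minimax up to logarithms [3, 13, 15]; see [7, 10] for recent related results.

Smoothness of the map was introduced as a statistical assumption by Hütter and Rigollet [6]. For source densities bounded above and below, they showed that the minimax squared error for estimating the *map* is $N^{-2\alpha/(d+2\alpha-2)}$, up to logarithms. For $(\alpha-1)$-Hölder densities, Manole, Balakrishnan, Niles-Weed and Wasserman [12] estimate the *cost* with error $N^{-2\alpha/(d+2\alpha-2)}\vee N^{-1/2}$. They also prove an efficient central limit theorem for $\alpha>d/2-1$.

Our starting point is [5, Section 19]. That section observes that a catalog of smooth dual certificates estimates the cost whatever the source law is. It reaches the scale $(N\log N)^{-1/d}$ for $W_2$ when the potentials are smooth enough, and it does not determine the best possible rate. We determine how much the smoothness of the map alone is worth.

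### 1.1 What is established

**(i) Lower bound (Section 2).** For every $\alpha>1$, both models have risk at least a constant times $N^{-2\alpha/d}e^{-C\sqrt{\log N}}\vee N^{-1/2}$.

**(ii) Arbitrary sources (Section 4).** If $d\ge16\alpha$, then $R_N(\mathcal C^{\rm all}_\alpha)=N^{-2\alpha/d+o(1)}$.

**(iii) Bounded densities (Section 5).** If $d\ge5$ and $\alpha\le d/4$, then $R_N(\mathcal C^{\rm bd}_\alpha)=N^{-2\alpha/d+o(1)}$. If $d\ge5$ and $\alpha>d/4$, the risk is of order $N^{-1/2}$ and a central limit theorem holds.

**(iv) The distance (Section 6).** Under (ii), and under (iii) with $\alpha\le d/4$, the minimax error for $W_2$ itself is $N^{-\alpha/d+o(1)}$.

The exponent for arbitrary sources with $d<16\alpha$ is not determined here. The estimators use $\alpha$ and $B$, and they involve exhaustive searches.

The scale $N^{-2\alpha/d}$ is the squared error of approximating a $C^\alpha$ map with $N$ parameters. A fitted potential with that many parameters is very noisy, so the task is to evaluate it without paying for its variance. Section 3 does this for quadratic problems by combining two known devices: the stochastic Neumann iteration of [1], and products of independent undersmoothed fits as in [14]. The threshold $d/4$ has a counterpart for regression functionals with a rough design density [11, 14].

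The difficulty specific to transport is that the dual problem is not quadratic. An error in the map displaces the rough source itself. Sections 4 and 5 give two ways to handle this.

## 2 A rough-source lower bound

The proof uses moment matching, as in [9]. Locally, the cost of a small fixed flux is inversely proportional to the density that carries it. The samples reveal only a few moments of that density.

**Theorem 2.1 (Lower bound).** *Let $\alpha>1$. There are $c,C>0$ such that, for large $N$,*
$$R_N(\mathcal C^{\rm bd}_\alpha)\ge N^{-2\alpha/d}e^{-C\sqrt{\log N}}\vee cN^{-1/2},\qquad R^{\rm root}_N(\mathcal C^{\rm bd}_\alpha)\ge N^{-\alpha/d}e^{-C\sqrt{\log N}}.$$

*Proof.* Put $L=\lceil\sqrt{\log N}\rceil$ and $C_1=4+8\alpha$. Partition $\Omega$ into cubes $J_j$ of side $h$, with $h^{-d}\asymp Ne^{C_1L}$. Cut each cube into two congruent boxes, and let $x_j$ be the center of the first box. Given $a_j\in[0,1/2]$, let $Q$ have density $g=1+a_j$ on the first box and $g=1-a_j$ on the second.

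Fix a smooth radial function $\chi\not\equiv0$ supported in $\{|u|<1/8\}$, and put $\varrho=c_0h^{\alpha-1}$. On $J_j$, with $u=(x-x_j)/h$, set
$$\nabla\varphi(x)=x_j+(x-x_j)\Big(1+\frac{\varrho\chi(u)}{1+a_j}\Big)^{1/d}.$$
Extend this map by the identity outside $\Omega$. It is radial in each ball $\{|u|<1/8\}$ and is the identity elsewhere, so it is a gradient. Since $\|\nabla^2\varphi-I\|_{C^{\alpha-1}}\lesssim c_0$, we have $\varphi\in\Phi_\alpha$ for small $c_0$.

The map preserves each ball, and its Jacobian is $1+\varrho(\chi+u\cdot\nabla\chi/d)/(1+a_j)$. Hence $Q=(\nabla\varphi)_\#P$, where $P$ has density
$$f=g+\varrho\,(\chi+u\cdot\nabla\chi/d).$$
Thus $(P,Q)\in\mathcal C^{\rm bd}_\alpha$. On $J_j$ both densities are affine in $a_j$ and have mass $h^d$. With $c_\chi=d^{-2}\int|u|^2\chi^2$,
$$T=h^{d+2}\varrho^2\sum_j\Big(\frac{c_\chi}{1+a_j}+O(\varrho)\Big).\tag{2.1}$$

Define two priors under which the $a_j$ are i.i.d. The value $k/(2L)$ has probability $2^{1-L}\binom Lk$, with $k$ even under the first prior and odd under the second. Moments of order less than $L$ agree. The means of $1/(1+a_j)$ differ by the finite difference
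$$2^{1-L}L!\,(2L)^{-L}\prod_{k=0}^L\Big(1+\frac k{2L}\Big)^{-1}\ge(6e)^{-L}.$$
Since $\varrho$ is polynomially small in $N$, the prior means of $T$ differ by at least $ch^{2\alpha}(6e)^{-L}$.

The likelihood is a polynomial in $a_j$ whose degree is at most the number of observations in $J_j$. The two mixtures therefore agree unless some cube contains at least $L$ observations. Their total variation distance is at most
$$h^{-d}(2Nh^d)^L\le N^{-C_1/2}.$$
An estimator may be clipped to $[0,d]$. Its means under the two mixtures then differ by at most $dN^{-C_1/2}$, so its maximal risk is $\gtrsim h^{2\alpha}(6e)^{-L}$. This is the first nonparametric bound.

By (2.1), $W_2\lesssim h^\alpha$ on this family. Clipping and squaring an estimator of $W_2$ multiplies its error by $O(h^\alpha)$, which gives the bound for $R_N^{\rm root}$.

Finally take $\nabla\varphi(x)=2x$, and compare $f=1$ with $f=1+N^{-1/2}(x_1-\frac12)$. The two experiments have bounded Kullback–Leibler divergence, and the costs differ by $N^{-1/2}/12$. □

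## 3 Certificates and debiased Newton corrections

### 3.1 Conventions

In Sections 3–5 we work with $1<\alpha<d/2$. Put $\beta=\min\{1,\alpha-1\}$. Let $\tau>0$ be any sufficiently small constant, and set
$$n=\lfloor N/(\log N)^3\rfloor,\qquad\Lambda=\log n,\qquad\eta=n^{-\tau},\qquad M^d\asymp\eta^2n,\qquad\delta=M^{-\alpha},$$
with $M$ dyadic. Thus $\delta^2=N^{-2\alpha/d+O(\tau)+o(1)}$.

The symbol $\lesssim$ hides constants depending on $d,\alpha,B,\tau$. The symbols $\lessapprox$ and $\widetilde O$ also hide powers of $\Lambda$. We always take $N$ large.

An observation is a pair $\omega=(X,Y)$ with law $\mathbb P=P\otimes Q$. A *batch* consists of $n$ observations used nowhere else, and $\mathbb P_n$ is its empirical law. An event holds *with high probability* (w.h.p.) if it fails with probability $O(n^{-c})$ for some $c>0$, uniformly over the model.

We use two concentration inequalities. The first follows from [2, Theorem 2.1]: for a fixed function $F$,
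$$\Pr\Big\{|(\mathbb P_n-\mathbb P)F|>b\sqrt{6u/n},\ \ (\mathbb P_n+\mathbb P)F^2\le b^2\Big\}\le2e^{-u}.\tag{3.1}$$

The second follows from the matrix Bernstein inequality [17]. Let $\mathsf Q_\omega$ and $\mathsf R$ be nonnegative quadratic forms in dimension at most $n$, with $\mathsf R$ deterministic. If $\mathsf Q_\omega\lessapprox M^d(\mathbb P\mathsf Q+\mathsf R)$ almost surely, then
$$|(\mathbb P_n-\mathbb P)\mathsf Q|\le\eta^{1/2}(\mathbb P\mathsf Q+\mathsf R)\quad\text{with probability at least }1-e^{-n^{\tau/2}}.\tag{3.2}$$

We also use that a $C^\gamma$ ball on a cube has sup-norm entropy $O(u^{-d/\gamma})$ at radius $u$ [8].

### 3.2 The gap of a certificate

A *certificate* is a function $\psi$ on $\mathbb R^d$ with $|\nabla\psi(0)|\le2B$ whose Hessian $A=\nabla^2\psi$ satisfies $(2B)^{-1}I\preceq A\preceq2BI$ and $\|A\|_{C^\beta}\lesssim1$. Its value is
$$D(\psi)=\mathbb E\big[|X|^2-2\psi(X)\big]+\mathbb E\big[|Y|^2-2\psi^*(Y)\big],$$
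where $\psi^*$ is the convex conjugate. Write $\widehat D(\psi)$ for the empirical version, and put
$$v=\varphi-\psi,\qquad z(x)=\nabla\psi^*(\nabla\varphi(x))-x,\qquad\widetilde X=\nabla\psi^*(Y).$$
Then $\widetilde X$ has the law of $X+z(X)$.

Fix a ball $\mathbb B$ containing, with margin one, all points $\nabla\psi^*(\nabla\psi'(x))$ for $x\in\Omega$ and certificates $\psi,\psi'$. On the support of $Q$, conjugation is 1-Lipschitz with respect to the norm of $L^\infty(\mathbb B)$.

**Lemma 3.1 (Duality gap).** *We have $T-D(\psi)=\int e\,dP$ for a function $e$ such that, pointwise,*
$$e\asymp|z|^2\asymp|\nabla v|^2,\qquad e=\langle Az,z\rangle+O(|z|^{2+\beta}),\qquad\nabla v=Az+O(|z|^{1+\beta}).$$
*Moreover $(\psi^*-\varphi^*)\circ\nabla\varphi=v+e/2$.*

*Proof.* With $y=\nabla\varphi(x)=\nabla\psi(x+z)$, take
$$e(x)=2\big[\psi(x)+\psi^*(y)-x\cdot y\big]=2\big[\psi(x)-\psi(x+z)+z\cdot\nabla\psi(x+z)\big].$$
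The first identity holds because $\nabla\varphi$ is optimal. The last holds because $\varphi(x)+\varphi^*(y)=x\cdot y$. The estimates follow from Taylor's formula and $\nabla v(x)=\nabla\psi(x+z)-\nabla\psi(x)$. □

### 3.3 Uniform estimation of quadratic corrections

A *quadratic problem* consists of a space $V$ with $\dim V\lesssim M^d$ and two known linear maps,
$$\phi\mapsto l\phi(\omega)\in\mathbb R,\qquad\phi\mapsto\mathcal G\phi(\omega)\in\mathbb R^q.$$
Put $\ell(\phi)=\mathbb P\,l\phi$ and $\mathsf H(\phi,\chi)=\mathbb P\langle\mathcal G\phi,\mathcal G\chi\rangle$, and assume $\mathsf H$ is positive definite. We write $\|\cdot\|$ for the $\mathsf H$-norm and for its dual norm. The Newton step and the correction are
$$\phi_*=\mathsf H^{-1}\ell,\qquad\Gamma=\max_{\phi\in V}\{2\ell(\phi)-\|\phi\|^2\}.$$

Let $\widehat\ell_k$ and $\widehat{\mathsf H}_k$ be the empirical versions from batches $k=0,\dots,K$, where $K=\lceil\log_2n\rceil$. A *run* computes
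$$\phi_0=0,\qquad\phi_k=\phi_{k-1}+\widehat{\mathsf H}_0^{-1}(\widehat\ell_k-\widehat{\mathsf H}_k\phi_{k-1}),\qquad\widehat\phi=\phi_K,$$
using a pseudoinverse if necessary.

Put $g_k=\widehat\ell_k-\widehat{\mathsf H}_k\phi_*$ and $\mathsf S_k=I-\widehat{\mathsf H}_0^{-1}\widehat{\mathsf H}_k$. Then
$$\zeta:=\widehat\phi-\phi_*=\sum_{k=1}^K\mathsf U_kg_k-\mathsf S_K\cdots\mathsf S_1\phi_*,\qquad\mathsf U_k=\mathsf S_K\cdots\mathsf S_{k+1}\widehat{\mathsf H}_0^{-1}.\tag{3.3}$$
The functional $g_k$ is centered, and $\mathsf U_k$ is independent of batch $k$. If every $\widehat{\mathsf H}_k$ has relative error $o(1)$, then $\|\mathsf U_k\|\lesssim2^{k-K}$ and the last term of (3.3) has norm at most $\|\phi_*\|/n$.

From two independent runs and one more batch, define
$$\widehat\Gamma=\widehat\ell(\widehat\phi^{(1)}+\widehat\phi^{(2)})-\widehat{\mathsf H}(\widehat\phi^{(1)},\widehat\phi^{(2)}).$$

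**Proposition 3.2 (Uniform debiasing).** *Consider at most $e^\kappa$ quadratic problems, where $\Lambda\le\kappa\le\eta^2n$, and use the same batches for all of them. Let $\rho>0$. Attach to each problem a reference field $y(\omega)\in\mathbb R^q$ with $|y|\le1\wedge\eta\rho$, and put*
$$s^2=\mathbb P|\mathcal G\phi_*-y|^2+\delta^2.$$
*Suppose that w.h.p. a batch satisfies, for all the problems and all $\phi\in V$, $a\in\mathbb R$,*
$$\big|(\mathbb P_n-\mathbb P)|\mathcal G\phi-ay|^2\big|\lesssim\eta^{1/2}\big(\mathbb P|\mathcal G\phi-ay|^2+a^2\delta^2\big),\tag{H1}$$
$$(\mathbb P_n+\mathbb P)(l\phi)^2\lesssim\rho^2\|\phi\|^2.\tag{H2}$$
*Then w.h.p., for all the problems simultaneously,*
$$|\widehat\Gamma-\Gamma|\lesssim\eta^{1/2}s^2+\sigma(s+\eta\rho),\qquad\sigma:=\rho\sqrt{\kappa/n}.$$

The field $y$ enters only the analysis and may depend on $(P,Q)$. If $y\in\mathcal GV$, then (H1) follows from its case $a=0$.

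*Proof.* For each batch, split $g=\widehat\ell-\widehat{\mathsf H}\phi_*$ as $g'+g''$, where
$$g'(\chi)=(\mathbb P_n-\mathbb P)\big(l\chi-\langle y,\mathcal G\chi\rangle\big),\qquad g''(\chi)=-(\mathbb P_n-\mathbb P)\langle\mathcal G\phi_*-y,\mathcal G\chi\rangle.$$
Polarizing (H1) gives $\|g''\|\lesssim\eta^{1/2}s$.

Suppose each problem is assigned a vector $\chi$ independent of the batch. Then (3.1), the two hypotheses and a union bound give, w.h.p. for all problems,
$$|g'(\chi)|\lesssim\sigma\|\chi\|.\tag{3.4}$$
The same argument on a $\frac12$-net of each unit ball gives $\|g'\|\lesssim\rho\sqrt{M^d/n}\lesssim\eta\rho$.

In (3.3), write $\zeta=\zeta'+\zeta''$ with $\zeta'=\sum_k\mathsf U_kg'_k$. Since $\|\phi_*\|\le s+1$ and $s\ge\delta\gtrsim n^{-1/2}$,
$$\|\zeta'\|\lesssim\eta\rho,\qquad\|\zeta''\|\lesssim\eta^{1/2}s.$$
If each problem is assigned a functional $F$ independent of the run, apply (3.4) to batch $k$ and $\chi=\mathsf U_k^*F$. Summing over $k$ gives
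$$|F(\zeta')|\lesssim\sigma\|F\|.\tag{3.5}$$

Let $\zeta_1,\zeta_2$ be the errors of the two runs. With $g$, $\widehat{\mathsf H}$ and $\mathbb P_n$ referring to the last batch, direct expansion gives
$$\widehat\Gamma-\Gamma=2g'(\phi_*)-(\mathbb P_n-\mathbb P)|\mathcal G\phi_*-y|^2+(\mathbb P_n-\mathbb P)|y|^2+g(\zeta_1+\zeta_2)-\widehat{\mathsf H}(\zeta_1,\zeta_2).$$
The first three terms obey the stated bound by (3.4), (H1) and Hoeffding's inequality, respectively; note that $\|\phi_*\|\le s+\eta\rho$. For the others, write
$$g(\zeta_i)=g'(\zeta_i)+g''(\zeta_i')+g''(\zeta_i''),$$
$$\widehat{\mathsf H}(\zeta_1,\zeta_2)=\widehat{\mathsf H}(\zeta_1',\zeta_2)+\widehat{\mathsf H}(\zeta_1'',\zeta_2')+\widehat{\mathsf H}(\zeta_1'',\zeta_2'').$$
In each line the first two terms are $O(\sigma(s+\eta\rho))$, by (3.4), (3.5) and independence. The third is $O(\eta s^2)$. □

## 4 Arbitrary sources: a max–min of corrected certificates

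Assume throughout this section that $d\ge16\alpha$. We correct every certificate in a finite catalog. A correction can overshoot when its certificate is far from $\varphi$, so a second certificate is allowed to penalize the correction wherever the two disagree.

### 4.1 The catalog

Choose a dyadic $m\asymp M^{2/(2+\beta)}$ and put $r=m^{-\alpha}$. Since $2\alpha>2+\beta$ and $\alpha-1\ge\alpha\beta/2$,
$$r^{2+\beta}\asymp\delta^2,\qquad r^{1+\beta}+m^{1-\alpha}r\lesssim\delta,\qquad2\Lambda^2r\le1/M.\tag{4.1}$$

Take a compactly supported $C^4$ wavelet basis on $\mathbb R^d$ that reproduces polynomials of degree $\lceil\alpha\rceil+1$. For $\varphi\in\Phi_\alpha$, project onto the span of the scaling functions $b(mx-k)$, and round the coefficients to multiples of $m^{-\alpha-1}$.

The resulting function $\psi$ satisfies $|\nabla^2(\varphi-\psi)|\lesssim m^{1-\alpha}$ and $|\nabla^3\psi|\lesssim m^{1-\beta}$, so it is a certificate. Let $\Psi$ contain one such function for each possible restriction to $\mathbb B$. Then:

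- $\log|\Psi|\lesssim m^d\Lambda$;
- on any cube of side $1/m$ in $\mathbb B$, the members of $\Psi$ have only $n^{O(1)}$ restrictions.

Let $b_I$ run over the scaling functions at frequency $m$ and the wavelets at dyadic frequencies between $m$ and $M$ whose supports meet $\mathbb B$. Write $\lambda_I$ for the frequency, and normalize $b_I=\lambda_I^{-\alpha-1}b(\lambda_Ix-k)$, where $b$ is the relevant generator. Put $\phi_c=\sum_Ic_Ib_I$.

By the wavelet characterization of Hölder smoothness [4], the true potential determines $\psi_\star\in\Psi$ and a vector $c^\star$ such that, on $\mathbb B$,
$$\max_I|c_I^\star|\lesssim1,\qquad|\nabla(\varphi-\psi_\star)|\lesssim r,\qquad|\nabla(\varphi-\psi_\star-\phi_{c^\star})|\lesssim\delta.\tag{4.2}$$

Let $K_I$ be the $1/\lambda_I$-neighborhood of the support of $b_I$. Each point lies in $O(1)$ of these sets per frequency. Define
$$\mathcal E_c(x)=\sum_{I:\,x\in K_I}\lambda_I^{-2\alpha}c_I^2,\qquad\mathcal F_c(x)=\delta^2\sum_{I:\,x\in K_I}c_I^2.$$

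### 4.2 Pair scores

For $(\psi,\psi')\in\Psi^2$, let $A,z,e,\widetilde X$ be those of $\psi$. Put
$$x'=\nabla\psi^*(\nabla\psi'(x)),\qquad G=\{x\in\Omega:|x'-x|>\Lambda^2r\}.$$
Define a quadratic problem on the coefficient vectors by $lc=\phi_c(\widetilde X)-\phi_c(X)$ and
$$\begin{aligned}|\mathcal Gc|^2={}&\sum_{u=X,\widetilde X}\Big[\tfrac12|A(u)^{-1/2}\nabla\phi_c(u)|^2+\mathcal F_c(u)\Big]\\&+\Lambda^2\,\mathbf 1_G(X)\big[\mathcal E_c(X)+\mathcal E_c(X')\big]+\delta^2\sum_I\lambda_I^{-d}c_I^2.\end{aligned}\tag{4.3}$$
The coordinates of $\mathcal Gc$ are the linear expressions squared in (4.3). The score of the pair is
$$S(\psi,\psi')=D(\psi)+\Gamma+\Lambda^3r^2P(G).$$

**Lemma 4.1 (Two one-sided bounds).** *For the pairs below there are reference fields with $|y|\lessapprox r$ such that, with $s$ as in Proposition 3.2,*
$$S(\psi_\star,\psi')\ge T+s^2-\widetilde O(\delta^2)\qquad(\psi'\in\Psi),\tag{4.4}$$
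$$S(\psi,\psi_\star)\le T-\tfrac12s^2+\widetilde O(\delta^2)\qquad(\psi\in\Psi).\tag{4.5}$$

*Proof.* Write $\tilde x=x+z(x)$. Suppose first that $|z(x)|\le2\Lambda^2r$. On the segment $[x,\tilde x]$,
$$|\nabla^3\phi_c|\lesssim\sum_{I:\,x\in K_I}\lambda_I^{2-\alpha}|c_I|,\qquad r^3\lambda_I^{2-\alpha}\le r^{2+\beta}(r\lambda_I)^{1-\beta}\lesssim\delta^2.$$
Apply the trapezoid rule to $\phi_c(\tilde x)-\phi_c(x)$, complete the squares, and use Lemma 3.1. This gives
$$\begin{aligned}&2[\phi_c(\tilde x)-\phi_c(x)]-\tfrac12\sum_{u=x,\tilde x}|A(u)^{-1/2}\nabla\phi_c(u)|^2\\&\qquad=e(x)-\tfrac12\sum_{u=x,\tilde x}|A(u)^{-1/2}\nabla\phi_c(u)-A(u)^{1/2}z(x)|^2+\mathrm{err},\end{aligned}\tag{4.6}$$
where $|\mathrm{err}|\le\frac12\mathcal F_c(x)+\widetilde O(\delta^2)$ by Young's inequality.

*Proof of (4.4).* Here $|z|\lesssim r$ on $\Omega$, so (4.6) applies everywhere. Take $c=c^\star$. Since $|\nabla^2\phi_{c^\star}|\lesssim m^{1-\alpha}$, Lemma 3.1, (4.1) and (4.2) show that both squares on the right of (4.6) are $O(\delta^2)$.

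The penalty on $G$ has expectation $O(\Lambda^2r^2P(G))$, which the last term of the score covers. The other penalties are $O(\Lambda\delta^2)$. Hence
$$D(\psi_\star)+2\ell(c^\star)-\|c^\star\|^2+\Lambda^3r^2P(G)\ge T-\widetilde O(\delta^2).$$
Take $y=\mathcal Gc^\star$. Then $\Gamma=2\ell(c^\star)-\|c^\star\|^2+s^2-\delta^2$, which proves (4.4).

*Proof of (4.5).* Now $|x'-\tilde x|\lesssim r$. Thus (4.6) applies off $G$, while $e\gtrsim\Lambda^4r^2$ on $G$.

The difference $b_I(\tilde x)-b_I(x)$ is $O(\lambda_I^{-\alpha}|z|)$, and it vanishes unless $K_I$ contains $x$ or $x'$. On $G$, Cauchy–Schwarz and Young's inequality therefore give
$$2|\phi_c(\tilde x)-\phi_c(x)|+\Lambda^3r^2\le e(x)+C\Lambda\big[\mathcal E_c(x)+\mathcal E_c(x')\big].\tag{4.7}$$

Let the two gradient components of $y$ be $2^{-1/2}A(u)^{1/2}z(x)\mathbf 1_{G^c}(x)$, evaluated at $(u,x)=(X,X)$ and at $(u,x)=(\widetilde X,\nabla\varphi^*(Y))$. Let its other coordinates vanish. Integrating (4.6) over $G^c$ and (4.7) over $G$ gives, for every $c$,
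$$D(\psi)+2\ell(c)-\|c\|^2+\Lambda^3r^2P(G)\le T-\tfrac12\mathbb P|\mathcal Gc-y|^2+\widetilde O(\delta^2).$$
Evaluate this at the Newton step. □

### 4.3 Concentration over the catalog

The catalog is too large for a direct union bound in (3.2). Locally, however, it has only polynomially many members.

**Lemma 4.2 (Local matrix concentration).** *The problems in Lemma 4.1 satisfy (H1) and (H2) with $\rho=m^{-\alpha-1}/\delta$.*

*Proof.* Pointwise, $\phi_c^2\lesssim\rho^2\mathcal F_c$. So (H2) follows from (H1) with $a=0$. For the pairs in (4.4) we have $y\in\mathcal GV$, and it suffices to prove (H1) with $y=0$. We may thus assume that $y$ vanishes in all penalty coordinates.

The form $|\mathcal Gc-ay|^2$ is then the sum of a form depending on $X$, a form depending on $Y$, and the deterministic last term of (4.3). Cover $\Omega$ and $\nabla\varphi(\Omega)$ by $O(m^d)$ grid cubes $J$ of side $1/m$. Let $\mathsf Q_J$ be the $X$-form times $\mathbf 1_J(X)$, or the $Y$-form times $\mathbf 1_J(Y)$. Let $\mathcal I_J$ be the set of indices that occur in $\mathsf Q_J$, and put
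$$\mathsf R_J(c,a)=\delta^2\sum_{I\in\mathcal I_J}\lambda_I^{-d}c_I^2+\delta^2m^{-d}a^2.$$
We have $|\nabla\phi_c|^2+\mathcal F_c\lessapprox\mathcal E_c$ and $|y|^2\lessapprox m^{-2\alpha}$. Also $\lambda^{-2\alpha}\le\delta^2(M/\lambda)^d$ for $\lambda\le M$. Hence $\mathsf Q_J\lessapprox M^d\mathsf R_J$, whatever $P$ is.

All the gradient maps involved are uniformly bi-Lipschitz. For fixed $\varphi$ and $J$, the pair $(\mathsf Q_J,\mathsf R_J)$ is therefore determined by the restrictions of $\psi$ and $\psi'$ to $O(1)$ grid cubes in $\mathbb B$. There are $n^{O(1)}$ choices for these cubes and restrictions. So (3.2) holds w.h.p. for all these forms at once.

For a fixed problem, the bi-Lipschitz property also shows that each $I$ belongs to $O(1)$ of the sets $\mathcal I_J$. Summing (3.2) over $J$ proves (H1). □

**Theorem 4.3 (Arbitrary-source upper bound).** *Let $\alpha>1$ and $d\ge16\alpha$. For every $\varepsilon>0$ there is an estimator with*
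$$\sup_{\mathcal C^{\rm all}_\alpha}\mathbb E(\widehat T-T)^2\lesssim N^{-4\alpha/d+\varepsilon}.$$

*Proof.* Estimate each score by $\widehat S=\widehat D(\psi)+\widehat\Gamma+\Lambda^3r^2\mathbb P_n\{X\in G\}$, and put
$$\widetilde T=\max_{\psi\in\Psi}\min_{\psi'\in\Psi}\widehat S(\psi,\psi').$$
Let $\kappa\asymp m^d\Lambda$ bound $\log|\Psi|^2$, and put $\theta=\sqrt{\kappa/n}\lessapprox\eta(m/M)^{d/2}$.

Since $m\asymp M^{2/(2+\beta)}$, the inequality $(m/M)^{d/2}m^{-2\alpha-2}\lesssim\delta^4$ holds whenever
$$d\ge8\alpha+8(\alpha-1)/\beta.$$
This follows from $d\ge16\alpha$. Using also $m^{\alpha+1}\lesssim\delta^{-2}$, we obtain
$$\rho^2\theta\lessapprox\eta\delta^2,\qquad r^2\theta\le m^{-\alpha-1}\theta\lessapprox\eta\delta^2.\tag{4.8}$$

The entropy of $\Psi$ in $L^\infty(\mathbb B)$ is at most $\kappa$. It is $O(u^{-d/(\alpha+1)})$ at radii $u\ge Cm^{-\alpha-1}$. Dudley's inequality therefore gives
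$$\mathbb E\max_\Psi|\widehat D-D|\lesssim m^{-\alpha-1}\theta.$$
By Hoeffding's inequality, the last term of the score is estimated w.h.p. with uniform error $\widetilde O(r^2\theta)$.

Proposition 3.2 applies to the pairs in Lemma 4.1, because $r$ and $r/\rho=m\delta$ are polynomially small, with exponents that stay positive as $\tau\to0$. Use $\sigma s\le\eta^{1/2}s^2+\eta^{-1/2}\rho^2\theta^2$ and (4.8). It follows that w.h.p., for all those pairs,
$$|\widehat S-S|\lesssim\eta^{1/2}s^2+\delta^2.$$

The term $\eta^{1/2}s^2$ is absorbed in (4.4) and (4.5). Taking $\psi=\psi_\star$ in the maximum gives $\widetilde T\ge T-\widetilde O(\delta^2)$. Taking $\psi'=\psi_\star$ in each minimum gives $\widetilde T\le T+\widetilde O(\delta^2)$.

The procedure uses $O(\Lambda)$ batches. Repeat it $\lceil\log N\rceil$ times and take a median, which satisfies the same bounds with probability $1-O(N^{-2})$. Clip the median to a fixed interval containing all possible values of $T$, and choose $\tau$ small. □

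## 5 Bounded densities: removing the nonlinear defect

We now work in $\mathcal C^{\rm bd}_\alpha$ with $d\ge5$. Near $\alpha=d/4$, the union bound of Section 4 costs more than the target error. Instead we improve a single certificate in finitely many rounds and then apply one correction.

Until the proof of Theorem 5.6, assume $\alpha<d/2-1$. Unless indicated otherwise, Lebesgue and Sobolev norms are taken on $\Omega$, and $v$ is normalized to have mean zero there.

### 5.1 Sieve and scales

Let $V_\lambda$ be the mean-zero part of a sufficiently regular boundary-corrected wavelet space on $\Omega$, at dyadic frequency $\lambda\ge\lambda_0$. Let $\Pi_\lambda$ be the $L^2$ projection onto $V_\lambda$. The spaces are nested, $\dim V_\lambda\lesssim\lambda^d$, and the $\Pi_\lambda$ are uniformly bounded on $H^1$. The direct and inverse estimates [4] give
$$\|\phi-\Pi_\lambda\phi\|_2\lesssim\lambda^{-1}\|\nabla\phi\|_2,\qquad\|v-\Pi_\lambda v\|_{W^{j,\infty}}\lesssim\lambda^{j-\alpha-1}\quad(j\le2)$$
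for mean-zero $\phi$, and
$$\|\phi\|_{H^k}\lesssim\lambda^{k-j}\|\phi\|_{H^j}\qquad(\phi\in V_\lambda,\ j\le k\le d+2).$$

Put $V=V_M$ and $v_M=\Pi_Mv$. Extend the elements of $V$ to $\mathbb R^d$ by Stein's linear operator, which is bounded on every $W^{k,q}$ [16]. Sobolev embedding on the grid cubes $J\subset\mathbb R^d$ of side $1/M$, together with the inverse estimate, gives
$$\sum_JM^{-d}\sup_J|\nabla^j\phi|^2\lesssim\|\phi\|_{H^j}^2\qquad(\phi\in V,\ j=0,1).\tag{5.1}$$

For $\psi\in\Phi_\alpha$, use the quadratic problem
$$l\phi=\phi(\widetilde X)-\phi(X),\qquad\mathcal G\phi=A(X)^{-1/2}\nabla\phi(X).$$
Here $\|\phi\|\asymp\|\phi\|_{H^1}$. By (5.1), $\sup_{\mathbb R^d}|\nabla\phi|\lesssim M^{d/2}\|\phi\|$. So (3.2) gives (H1) for $a=0$.

Both $X$ and $\widetilde X$ have bounded densities. Thus w.h.p. each cube $J$ receives $O(nM^{-d})$ points of a batch. On that event, (5.1) gives
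$$(\mathbb P_n+\mathbb P)(l\phi)^2\lesssim\|\phi\|_2^2\qquad(\phi\in V).\tag{5.2}$$

Choose dyadic $M_0\asymp n^{1/(d+2\alpha-2)}$ and $\mu\asymp(M/\eta^2)^{1/\alpha}$, and put
$$\nu_\lambda=\lambda^{d/2-1}n^{-1/2},\qquad\epsilon=M_0^{-\alpha}\asymp\nu_{M_0},\qquad r_0=\eta/M,\qquad t_0=n^{-1/(4d)}.$$
For small $\tau$,
$$M_0\vee\mu\le M,\qquad\max\{M\epsilon^2,\ \epsilon^{1+\beta},\ \nu_\mu\}\le\eta\delta,\qquad\delta\le\eta\epsilon\le\eta^2t_0.\tag{5.3}$$
Indeed, at $\tau=0$ each inequality is strict at the level of exponents. For $M\epsilon^2$ and $\nu_\mu$, strictness is equivalent to $(\alpha-1)(d-2\alpha-2)>0$. For $\epsilon^{1+\beta}$ with $\beta<1$, it is equivalent to $(\alpha-1)(d-2)>0$.

**Definition 5.1 (Accurate certificate).** A certificate $\psi\in\Phi_\alpha$ is *$t$-accurate* if
$$\|\nabla\Pi_\lambda v\|_2\le t+\eta^{-1}\nu_\lambda\qquad\text{for all dyadic }\lambda\in[\lambda_0,M].$$

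In the next four statements, $\psi$ is fixed and $t$-accurate, with $\delta/\eta\le t\le t_0$.

### 5.2 Linearization

**Lemma 5.2 (Shape of the error).** *We have $\|v\|_{W^{2,\infty}}+\|v_M\|_{W^{2,\infty}(\mathbb R^d)}\lesssim\eta^{2/\beta}$. There is a set $\Omega_1\subset\Omega$ with*
$$\|z\|_{L^2(\Omega_1)}\lesssim t,\qquad\|z\|^2_{L^4(\Omega\setminus\Omega_1)}\lesssim\epsilon^2/\eta.\tag{5.4}$$
*Consequently,*
$$\int_{|z|>r_0/2}|z|^2\lesssim t^2,\qquad M^2\int_{|z|\le2r_0}|z|^4+\int|z|^{2+2\beta}\lesssim\eta^2t^2.\tag{5.5}$$

*Proof.* Accuracy at $\lambda=M_0$ gives $\|\nabla v\|_2\lesssim t_0$. Interpolation with the $C^{\alpha+1}$ bound gives $\|v\|_{W^{2,\infty}}\lesssim n^{-c}$, with $c>0$ independent of $\tau$. Also $\|v-v_M\|_{W^{2,\infty}}\lesssim M^{1-\alpha}$. This proves the first claim for small $\tau$.

Let $\lambda_t\le M$ be the largest frequency with $\eta^{-1}\nu_{\lambda_t}\le t$; it exists by (5.3). Put $p=\nabla\Pi_{\lambda_t}v$, so that $\|p\|_2\le2t$. For $\lambda>\lambda_t$, the field $p_\lambda=\nabla(\Pi_\lambda-\Pi_{\lambda/2})v$ satisfies
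$$\|p_\lambda\|_4^2\le\|p_\lambda\|_\infty\|p_\lambda\|_2\lesssim\eta^{-1}\lambda^{-\alpha}\min\{\nu_\lambda,\lambda^{-\alpha}\}.$$
Since $\alpha<d/2-1$, the right side decays geometrically on both sides of $M_0$. Thus $\|\nabla v-p\|_4^2\lesssim\epsilon^2/\eta$. Taking $\Omega_1=\{|p|\ge|\nabla v-p|\}$ proves (5.4).

For (5.5), split each integral between $\Omega_1$ and its complement. Then use $|z|^\beta\lesssim\eta$, together with $M\epsilon^2/\eta\le\eta t$ and $(\epsilon^2/\eta)^{1+\beta}\le\eta^2t^2$ from (5.3). □

Define the Taylor remainder and the *nonlinear defect* by
$$\mathcal R_\phi(x,w)=\phi(x+w)-\phi(x)-\nabla\phi(x)\cdot w,\qquad\mathcal N(\phi)=\int\mathcal R_\phi(x,z(x))\,dP(x).$$
We have $|\nabla z|\lesssim|\nabla^2v|+|z|^\beta=o(1)$. Hence $X+uz(X)$ has a bounded density, uniformly in $u\in[0,1]$. Taylor's formula gives, for measurable $G\subset\Omega$,
$$\int_G|\mathcal R_\phi(x,z)|\,dP\lesssim\min\big\{\|z\|_{L^2(G)}\|\phi\|_{H^1},\ \|z\|^2_{L^4(G)}\|\phi\|_{H^2}\big\}.\tag{5.6}$$

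**Lemma 5.3 (Newton step and corrected value).** *We have*
$$\|\mathcal N\|\lesssim t,\qquad\|\phi_*-v_M-\mathsf H^{-1}\mathcal N\|\lesssim\eta t.$$
*If $t=\delta/\eta$, then*
$$|D(\psi)+\Gamma-T|\lesssim\eta^{-2}(\delta^2+M_0\epsilon^3).$$

*Proof.* Split at $|z|=r_0$ and use (5.5) and (5.6). This gives $\|\mathcal N\|\lesssim t$. Lemma 3.1 and (5.5) give $\|z-A^{-1}\nabla v_M\|_2\lesssim\eta t$. Since
$$\ell(\phi)=\int\nabla\phi\cdot z\,dP+\mathcal N(\phi),$$
the formula for $\phi_*$ follows.

Completing squares gives
$$\Gamma=\int\langle Az,z\rangle\,dP-\int|A^{-1/2}\nabla v_M-A^{1/2}z|^2\,dP+2\mathcal N(v_M)+\|\phi_*-v_M\|^2.$$
The second and fourth terms are $O(t^2)$. The first differs from $T-D(\psi)$ by
$$O\Big(\int|z|^{2+\beta}\Big)=O(t^2+\eta^{-2}\epsilon^{2+\beta}),$$
and $\epsilon^\beta\le M_0\epsilon$ because $\alpha\beta\ge\alpha-1$.

If $t=\delta/\eta\le\epsilon$, accuracy at $M_0$ gives $\|v_M\|_{H^2}\lesssim M_0\epsilon/\eta$. Use the uniform bound on $\nabla^2v_M$ over $\Omega_1$, and use (5.6) over the complement. This yields $|\mathcal N(v_M)|\lesssim t^2+\eta^{-2}M_0\epsilon^3$. □

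The defect can be as large as the error $t$, so Lemma 5.3 does not show that a Newton step improves the certificate. Its main part, however, comes from displacements larger than $r_0$. These have a short description, and their contribution is almost orthogonal to the smooth function $v_M$. We can therefore estimate the defect by least squares and subtract it.

### 5.3 Improving a certificate

**Lemma 5.4 (Noise in few directions).** *Let $\lambda\in[\lambda_0,M]$ be dyadic. Let $\mathcal A$ be a set of functionals of norm at most one, independent of a run, with $\log|\mathcal A|\lesssim\lambda^d$. Then w.h.p.*
$$\max_{F\in\mathcal A}|F(\zeta)|\lessapprox\eta^{-1/2}\nu_\lambda+\eta^{1/2}t.$$
*The same bound holds for $\|\nabla\Pi_\lambda\zeta\|_2$.*

*Proof.* By (3.3) and conditioning, it suffices to bound $\max|g(\chi)|$ over a fixed set of $|\mathcal A|$ vectors with $\|\chi\|\le1$.

Write $\nabla\phi_*=p+p'$ with $p=\mathbf 1_{\{|z|\le r_0\}}\nabla v$. Then $|p|\lesssim1/M$, and $\|p'\|_2\lesssim t$ by (5.5) and Lemma 5.3. Decompose
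$$\begin{aligned}g(\chi)={}&(\widehat\ell-\ell)(\Pi_\lambda\chi)-(\mathbb P_n-\mathbb P)\langle A^{-1}p',\nabla\chi\rangle\\&+(\mathbb P_n-\mathbb P)\big[l(\chi-\Pi_\lambda\chi)-\langle A^{-1}p,\nabla\chi\rangle\big].\end{aligned}$$

The component of $\chi$ at frequency $\lambda'$ has $L^2$ norm $O(1/\lambda')$. Summing variances over an orthonormal basis of each $V_{\lambda'}$ shows that the first term has expected supremum, over the unit ball, at most
$$C\sum_{\lambda'\le\lambda}\frac1{\lambda'}\sqrt{\frac{\lambda'^{\,d}}n}\lesssim\nu_\lambda.$$
Summing variances over an $\mathsf H$-orthonormal basis of $V$ bounds the expected supremum of the second term by $Ct\sqrt{M^d/n}\lesssim\eta t$. Apply Markov's inequality to both.

By (5.2) and (H1), the integrand of the third term has true and empirical second moments $O(\lambda^{-2})$, uniformly in $\chi$. So (3.1) and a union bound give $\widetilde O(\nu_\lambda)$ for that term.

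The last assertion follows by taking a $\frac12$-net of the unit ball of $V_\lambda$. □

**Proposition 5.5 (One round).** *From $\psi$, $t$ and $O(\Lambda)$ batches, one can construct $\psi^+\in\Phi_\alpha$ that is $\eta^{1/5}t$-accurate w.h.p.*

*Proof. Candidate defects.* The maps $\nabla\varphi|_\Omega$ lie in a $C^\alpha$ ball, and $\nabla\psi^*$ is Lipschitz. Hence there is a known family $\mathcal Z$ of vector fields, with $\log|\mathcal Z|\lesssim\mu^d$, that contains a field $z'$ with $\|z-z'\|_\infty\le\eta r_0$.

From one batch, compute $\widehat{\mathsf H}$ and, for $w\in\mathcal Z$,
$$\widehat{\mathcal N}_w(\phi)=\mathbb P_n\big[\mathbf 1_{\{|w(X)|>r_0\}}\mathcal R_\phi(X,w(X))\big].$$

We first check that $\widehat{\mathcal N}_{z'}$ approximates $\mathcal N$. Let $G=\{|z'|>r_0\}$. There are three errors.

- Off $G$ we have $|z|\le2r_0$. By (5.5) and (5.6), discarding this part of $\mathcal N$ costs $O(\eta t)$.
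- On $G$ we have $|z|>r_0/2$ and $|z-z'|\le2\eta|z|$. The law of $X+z+u(z'-z)$ gives mass $O(M^{-d})$ to each grid cube. By (5.1) and (5.5), replacing $z$ with $z'$ costs $O(\eta t)$.
- Since $|\mathcal R_\phi(x,w)|\lesssim M^{d/2}|w|\,\|\phi\|$, the sampling error has mean squared norm $O(M^dt^2/n)=O(\eta^2t^2)$.

Thus $\|\widehat{\mathcal N}_{z'}-\mathcal N\|\le\eta^{1/2}t$ w.h.p.

Call $w$ *admissible* if
$$\sup_{\phi\in V,\ \|\phi\|_{H^1}\le1}|\widehat{\mathcal N}_w(\phi)|\le\Lambda t,\qquad\mathbb P_n\big[\mathbf 1_{\{|w|>r_0\}}|w|^2\big]\le\eta^{-1/2}t^2.$$
The field $z'$ is admissible w.h.p., by the preceding bound and Markov's inequality.

*Least squares.* Let $\widehat\phi$ come from an independent run. Choose an admissible $\widehat w$ minimizing
$$C(w)=\widehat{\mathcal N}_w(\widehat{\mathsf H}^{-1}\widehat{\mathcal N}_w)-2\widehat{\mathcal N}_w(\widehat\phi).$$
By Lemma 5.3, $\widehat\phi=v_M+\mathsf H^{-1}\mathcal N+\zeta+O(\eta t)$. The following hold w.h.p., uniformly over admissible $w$.

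- By (H1), replacing $\widehat{\mathsf H}$ with $\mathsf H$ changes $C(w)$ by $\widetilde O(\eta^{1/2}t^2)$.
- By Lemma 5.2, $|\widehat{\mathcal N}_w(v_M)|\le\eta^{-1/2}t^2\sup_{\mathbb R^d}|\nabla^2v_M|\lesssim\eta^{1/2}t^2$.
- By Lemma 5.4 with $\lambda=\mu$, and by (5.3), $|\widehat{\mathcal N}_w(\zeta)|\lessapprox\eta^{1/2}t^2$.

Therefore
$$C(w)=\|\widehat{\mathcal N}_w-\mathcal N\|^2-\|\mathcal N\|^2+\widetilde O(\eta^{1/2}t^2).$$
Comparing $\widehat w$ with $z'$ gives $\|\widehat{\mathcal N}_{\widehat w}-\mathcal N\|\lessapprox\eta^{1/4}t$.

*Return to $\Phi_\alpha$.* The function $\widetilde\phi=\widehat\phi-\widehat{\mathsf H}^{-1}\widehat{\mathcal N}_{\widehat w}$ equals $v_M+\zeta+\widetilde O(\eta^{1/4}t)$. By Lemma 5.4, w.h.p. the choice $\psi^+=\varphi$ satisfies
$$\|\nabla\Pi_\lambda(\psi+\widetilde\phi-\psi^+)\|_2\le\tfrac12(\eta^{1/5}t+\eta^{-1}\nu_\lambda)\qquad(\lambda_0\le\lambda\le M).$$
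Choose any $\psi^+\in\Phi_\alpha$ satisfying these constraints. The choice can be made measurably because $\Phi_\alpha$ is compact in the local $C^1$ topology. If any step fails, keep $\psi$. The triangle inequality completes the proof. □

### 5.4 The upper bound and the central limit theorem

**Theorem 5.6 (Bounded-density upper bound).** *Let $d\ge5$ and $\alpha>1$.*

*(i) If $\alpha\le d/4$, then for every $\varepsilon>0$ there is an estimator with*
$$\sup_{\mathcal C^{\rm bd}_\alpha}\mathbb E(\widehat T-T)^2\lesssim N^{-4\alpha/d+\varepsilon}.$$

*(ii) If $\alpha>d/4$, there is an estimator with $\sup_{\mathcal C^{\rm bd}_\alpha}\mathbb E(\widehat T-T)^2\lesssim N^{-1}$. For each pair in the model, $\sqrt N(\widehat T-T)$ converges in law to a centered normal distribution, possibly degenerate, with variance*
$$\operatorname{Var}_P\big(|X|^2-2\varphi(X)\big)+\operatorname{Var}_Q\big(|Y|^2-2\varphi^*(Y)\big).$$

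*Proof.* We have $d/4<d/2-1$. In case (ii), we may therefore decrease $\alpha$ and enlarge $B$ so that $d/4<\alpha<d/2-1$.

Start from the catalog estimator of [5, Section 19.2]. Using one batch, let $\psi_0$ maximize $\widehat D$ over an $n^{-1/d}$-net of $\Phi_\alpha$ in $L^\infty(\mathbb B)$. The net has logarithmic size $O(n^{1/2})$. By Lemma 3.1 and the finite-class maximal inequality,
$$\mathbb E\|\nabla(\varphi-\psi_0)\|_2^2\lesssim\mathbb E[T-D(\psi_0)]\lesssim n^{-1/d}+n^{-1/4}.$$
So $\psi_0$ is $t_0$-accurate w.h.p. After $O(1/\tau)$ applications of Proposition 5.5, we obtain w.h.p. a $(\delta/\eta)$-accurate certificate $\psi$.

Conditionally on $\psi$, apply Proposition 3.2 to its single quadratic problem, with $\kappa=\Lambda$, $\rho=1$ and $y=\mathcal Gv_M$. Lemma 5.2 gives $|y|\le\eta$, and Lemma 5.3 gives $s\lesssim\delta/\eta$. Combining the proposition with Lemma 5.3, w.h.p.
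$$|D(\psi)+\widehat\Gamma-T|\lessapprox\Delta:=\eta^{-2}(\delta^2+M_0\epsilon^3)+\eta n^{-1/2}.\tag{5.7}$$

Repeat this construction $\lceil\log N\rceil$ times. With probability $1-O(N^{-2})$, more than half of the repetitions have a $(\delta/\eta)$-accurate certificate and satisfy (5.7).

There remain $N(1-o(1))$ unused observations. Use all of them to compute $\widehat D(\psi)$ for each repetition. For an accurate $\psi$, Lemmas 3.1 and 5.2 show that $\psi-\varphi$ and $\psi^*-\varphi^*$ have oscillation $O(\eta)$ on the respective supports. By Hoeffding's inequality, with probability $1-O(N^{-3})$,
$$\widehat D(\psi)-D(\psi)=\widehat D(\varphi)-T+\widetilde O(\eta N^{-1/2}).$$
Hence, with probability $1-O(N^{-2})$, the median of the values $\widehat D(\psi)+\widehat\Gamma$ equals
$$\widehat D(\varphi)+\widetilde O(\Delta).$$
Let $\widehat T$ be this median, clipped to a fixed interval containing all possible values of $T$ in its interior.

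Finally,
$$M_0\epsilon^3\asymp n^{-(3\alpha-1)/(d+2\alpha-2)}.$$
This exponent is at least $2\alpha/d$ when $\alpha\le d/4$, and it exceeds $1/2$ when $\alpha>d/4$. For small $\tau$ this proves (i), and it gives $\widetilde O(\Delta)=o(N^{-1/2})$ in case (ii). The statistic $\widehat D(\varphi)$ is a sum of two independent bounded sample means with total expectation $T$. The ordinary central limit theorem proves (ii). □

The variance in (ii) is the efficient variance found in [12] for smooth densities.

## 6 The minimax laws and the remaining range

**Corollary 6.1 (Minimax exponents).** *Let $\alpha>1$. Suppose that either $\mathcal C=\mathcal C^{\rm all}_\alpha$ and $d\ge16\alpha$, or $\mathcal C=\mathcal C^{\rm bd}_\alpha$ and $d\ge4\alpha$. Then*
$$R_N(\mathcal C)=N^{-2\alpha/d+o(1)},\qquad R_N^{\rm root}(\mathcal C)=N^{-\alpha/d+o(1)}.$$
*If $5\le d<4\alpha$, then $R_N(\mathcal C^{\rm bd}_\alpha)\asymp N^{-1/2}$.*

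*Proof.* Combine Theorems 2.1, 4.3 and 5.6. For the distance, use $|\sqrt{a_+}-\sqrt T|\le|a-T|^{1/2}$. □

**Remark 6.2 (Cost versus map).** In the nonparametric range of Corollary 6.1, the error in the cost is polynomially smaller than the minimax squared error of the map in [6]. By Lemma 3.1, the gap $T-D(\psi)$ is comparable to the squared error of $\nabla\psi$. So the value of a single estimated certificate, however it is selected, cannot attain the optimal rate without a correction.

The condition $d\ge16\alpha$ comes from the union bound over the catalog, through (4.8). We have no lower bound suggesting that it is necessary.

**Conjecture 6.3 (Arbitrary sources in all supercritical dimensions).** *For all $d\ge5$ and $\alpha>1$,*
$$R_N(\mathcal C^{\rm all}_\alpha)=N^{-\min\{2\alpha/d,\,1/2\}+o(1)}.$$

## References

[1] N. Agarwal, B. Bullins, and E. Hazan. Second-order stochastic optimization for machine learning in linear time. *Journal of Machine Learning Research*, 18(116):1–40, 2017.

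[2] B. Bercu and A. Touati. Exponential inequalities for self-normalized martingales with applications. *Annals of Applied Probability*, 18(5):1848–1869, 2008.

[3] L. Chizat, P. Roussillon, F. Léger, F.-X. Vialard, and G. Peyré. Faster Wasserstein distance estimation with the Sinkhorn divergence. *Advances in Neural Information Processing Systems*, 33, 2020.

[4] A. Cohen. *Numerical Analysis of Wavelet Methods.* Elsevier, 2003.

[5] *Critical-Grid Debiasing and Transport Certificates for Supercritical Minimax Wasserstein Distance Estimation.* Manuscript, April 2026.

[6] J.-C. Hütter and P. Rigollet. Minimax estimation of smooth optimal transport maps. *Annals of Statistics*, 49(2):1166–1194, 2021.

[7] K. Kato and B. Wang. Minimax rates for estimating optimal transport distances with vanishing separation. *arXiv:2611.37713*, 2026.

[8] A. N. Kolmogorov and V. M. Tikhomirov. ε-entropy and ε-capacity of sets in functional spaces. *Uspekhi Matematicheskikh Nauk*, 14(2):3–86, 1959.

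[9] O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113:221–253, 1999.

[10] P. K. Leung, R. Okada, and S. L.-H. Wong. Minimax estimation in entropic optimal transport. *arXiv:2612.36049*, 2026.

[11] L. Liu, R. Mukherjee, W. K. Newey, and J. M. Robins. Semiparametric efficient empirical higher order influence function estimators. *arXiv:1705.07577*, 2017.

[12] T. Manole, S. Balakrishnan, J. Niles-Weed, and L. Wasserman. Plugin estimation of smooth optimal transport maps. *Annals of Statistics*, 52(3):966–998, 2024.

[13] T. Manole and J. Niles-Weed. Sharp convergence rates for empirical optimal transport with smooth costs. *Annals of Applied Probability*, 34(1B):1108–1135, 2024.

[14] W. K. Newey and J. M. Robins. Cross-fitting and fast remainder rates for semiparametric estimation. *arXiv:1801.09138*, 2018.

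[15] J. Niles-Weed and P. Rigollet. Estimation of Wasserstein distances in the spiked transport model. *Bernoulli*, 28(4):2663–2688, 2022.

[16] E. M. Stein. *Singular Integrals and Differentiability Properties of Functions.* Princeton University Press, 1970.

[17] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12:389–434, 2012.
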